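# Provable Benefit of Orthogonal Weights in Training Only the Normalization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with frozen random weights can still learn through the gains of its normalization layers. Existing theory shows that good gains exist, but it leaves open whether gradient descent finds them in a deep, narrow network without skip connections. We answer this question for linear networks, and the answer depends on how the frozen weights are drawn. With orthogonal weights, gradient descent on gains of fixed mean learns a given $d\times d$ linear map at width $\tilde O(d)$ and at every depth above $\tilde O(d)$, at a rate independent of depth. The width and the resulting count of $\tilde O(d^2)$ parameters are optimal up to logarithmic factors. It follows that a plain frozen ReLU network of width $\tilde O(d)$ can reproduce a given ReLU network of width $d$. With Gaussian weights and $b$-bit gains, no algorithm succeeds at any depth unless the width is $\Omega(d^{3/2}/\sqrt b)$.

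## 1 Introduction

Large networks are often adapted to new tasks by training a small fraction of their parameters. One of the cheapest choices is the gain and shift that a normalization layer attaches to each neuron (Mudrakarta et al., 2019). This works surprisingly well even when all other weights are random and never trained, especially in very deep networks (Frankle et al., 2021).

The available explanations concern expressivity. Giannou et al. (2023) showed that the normalization parameters of a frozen random ReLU network can be set to reproduce any target network of width $d$. Their construction needs width of order $d^2$, or skip connections if width is traded for depth. It does not say whether training finds such parameters. The narrow case is delicate. A layer of width about $d$ has about $d$ gains, so about $d$ layers must cooperate to reproduce one $d\times d$ matrix, and the loss is a polynomial of very high degree.

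In this work we study that case. For linear networks with frozen orthogonal weights, we prove that gradient descent succeeds with nearly the smallest possible width and number of parameters. To our knowledge this is the first convergence guarantee in this regime. We also prove that frozen Gaussian networks of the same width fail for every training algorithm, unless the gains are stored to nearly $d$ bits.

Our starting point is the idea of Hu et al. (2020), who studied linear networks with all weights trained. Under orthogonal initialization every partial product of layers is an isometry. Each layer then contributes equally to the kernel that drives training, and each moves by an amount inversely proportional to the depth. In our problem, parameter counting forces the depth to be comparable to the width, which is where Hu et al. found orthogonal and Gaussian weights to part ways.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 treats orthogonal weights, and Section 5 proves the lower bound for Gaussian weights. The remaining proofs are in the appendix.

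## 2 Related Work

**Training only normalization layers.** The closest work is that of Giannou et al. (2023). Burkholz (2024) extended it to convolutional networks and general activations, and studied the trade-off between depth and width. Both give representation results in exact arithmetic. Our upper bound adds convergence of gradient descent and stability under rounding. Our lower bound shows that precision cannot be ignored in narrow Gaussian networks.

**Fixed mixing layers with few trainable parameters.** Every complex square matrix is a product of linearly many diagonal and circulant matrices (Huhtanen & Perämäki, 2015). Moczulski et al. (2016) trained related products and found empirically that initialization is decisive. For products of unitary matrices, Kiani et al. (2020) observed numerically that $d^2$ parameters suffice for gradient descent. You et al. (2022) proved convergence of a variational eigensolver with frozen Haar layers and polynomially many parameters in the dimension. In those unitary models the partial products remain isometries automatically. With real gains, proving that they remain near isometries is the main difficulty.

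**Orthogonal and Gaussian initialization.** The advantages of orthogonal weights were identified by Saxe et al. (2014) and Pennington et al. (2017), and proved for training deep linear networks by Hu et al. (2020). We follow the inductive scheme of that paper, which builds on Du & Hu (2019). Meterez et al. (2024) bound the gradients of batch-normalized orthogonal networks at initialization. Our lower bound develops the fractional-moment argument of Shamir (2019) and Hu et al. (2020). We apply it to a ratio of volumes, computed by successive QR factorizations as in the study of Lyapunov exponents (Newman, 1986).

## 3 Preliminaries

### 3.1 Notation

We write $[L]=\{1,\dots,L\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The Schatten norms $\|\cdot\|_{S_p}$ for $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. Linear maps between matrix spaces carry the operator norm induced by $\|\cdot\|_F$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

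The letters $C,c$ and the notation $O(\cdot)$ stand for positive universal constants. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

### 3.2 Problem Setup

We treat the normalization statistics as constants, as at inference time or in fine-tuning with frozen statistics. A normalization layer then multiplies each neuron by a gain and adds a shift. The linear network with $L$ such layers, width $m\ge d$ and no shifts computes $x\mapsto Fx$, where
$$
F=\alpha\,W_L\Gamma_LW_{L-1}\cdots W_1\Gamma_1W_0,\qquad \Gamma_j=\operatorname{diag}(\gamma_j),\quad\gamma_j\in\mathbb R^m. \tag{1}
$$
The matrices $W_0\in\mathbb R^{m\times d}$, $W_1,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{d\times m}$ are independent, random and frozen. We take $\alpha=\sqrt{m/d}$, which preserves squared norms in expectation for orthogonal weights and unit gains.

The data matrix $X\in\mathbb R^{d\times n}$ has rank $d$, and $\kappa$ is the condition number of $XX^\top$. For a target $W^*\in\mathbb R^{d\times d}$ with $\|W^*\|\le1$, the loss is
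$$
\ell=\tfrac12\|FX-W^*X\|_F^2 .
$$

Rescaling all gains of one layer only rescales $F$. We remove this redundancy by fixing the mean gain of each layer at 1. Thus $\gamma_j=\mathbf 1+\theta_j$, where $\theta$ lies in
$$
\Theta=\Big\{\theta\in\mathbb R^{L\times m}:\ \sum_a\theta_{ja}=0\text{ for every }j\Big\}.
$$
Gradient descent starts from $\theta(0)=0$ and iterates $\theta(t+1)=\theta(t)-\eta\nabla\ell(\theta(t))$, with the gradient taken within $\Theta$.

## 4 Efficient Convergence with Orthogonal Frozen Weights

In this section $W_1,\dots,W_{L-1}$ are Haar orthogonal, and $W_0$ and $W_L^\top$ are uniform among matrices with orthonormal columns.

**Theorem 4.1.** *Let $\delta\in(0,1/2)$ and $T=\lceil C_0\kappa\log(m/\delta)\rceil$, where $C_0$ is a large universal constant. Suppose*
$$
m\ge dT^{50},\qquad L\ge mT^{26},\qquad \eta=\frac{(m+2)\,d}{2mL\|X\|^2}. \tag{2}
$$
*With probability at least $1-\delta$,*
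$$
\|F(t)-W^*\|_F\le\Big(1-\frac1{4\kappa}\Big)^t\|F(0)-W^*\|_F\qquad\text{for all }t\ge0 .
$$
*On the same event the gains stay in $[1/2,3/2]$ and converge. At any iterate or at the limit, changing every gain by at most $\varepsilon\le1/(2L)$ changes $F$ by at most $8\alpha L\varepsilon$ in spectral norm.*

For bounded $\kappa$, we may take $m$ and $L$ to be $\tilde O(d)$. Width $d$ is necessary for a target of full rank. Also $mL\ge d^2$ is necessary, since otherwise the image of (1) has measure zero. Both bounds are therefore attained up to logarithmic factors, whose exponents we have not optimized.

There is no upper limit on $L$, and neither the width nor the rate depends on it. The last assertion shows that $O(\log(mL/\varepsilon))$ bits per gain suffice for accuracy $\varepsilon$.

Applying the theorem to each layer of a target gives a result for ReLU networks.

**Corollary 4.2.** *Fix a network $h_i=\mathrm{ReLU}(A_ih_{i-1}+c_i)$, $i\in[K]$, with $A_i\in\mathbb R^{d\times d}$, and a bounded set of inputs $h_0$. There are $m,L\le d\cdot\mathrm{polylog}(dK/\delta)$ with the following property. Consider $K(L+1)$ layers $y\mapsto\mathrm{ReLU}(\operatorname{diag}(\gamma)Wy+s)$ with independent frozen Haar orthogonal $m\times m$ weights, and pad the input with zeros. With probability at least $1-\delta$, some gains and shifts make the first $d$ outputs equal to $h_K$ on the whole input set.*

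*Proof.* Give each target layer $L+1$ consecutive frozen layers. Let $W_0$ be the first $d$ columns of the first weight matrix, and $W_L$ the first $d$ rows of the last. Apply Theorem 4.1 with $X=I$, failure probability $\delta/K$ and $W^*=A_i/\|A_i\|$ (or $W^*=0$ if $A_i=0$).

Use the limiting gains in the first $L$ layers, with shifts so large that all their ReLUs are active on the bounded input set. In the last layer, use gain $\alpha\|A_i\|$ on the first $d$ neurons, and choose their shifts to make the constant term $c_i$. Set its other gains and shifts to zero. These layers compute the target layer padded with zeros. ∎

### 4.1 Proof of Theorem 4.1

Hu et al. (2020) control partial products by adding up the spectral norms of the changes in all layers. Heuristically, a gain here must move by about $d/(L\sqrt m)$, so that argument would require $m\gtrsim d^2$. We need cancellation between layers. To obtain it, we show that the trajectory is a Lipschitz and rotation-equivariant function of the frozen weights, and then apply matrix concentration.

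Assume $\|X\|=1$ without loss of generality. Put
$$
\Sigma=XX^\top,\qquad r=T^{-12},\qquad \mu=\frac{m+2}{2L}.
$$
Then $\mu\le m/L\le r^2/T^2$. By the choice of $C_0$, $T$ exceeds any universal constant that we need.

**A change of coordinates.** Draw an independent Haar orthogonal $Q_1$. Set $Q_{j+1}=W_jQ_j$ for $j<L$, $U=Q_1^\top W_0$ and $V=Q_L^\top W_L^\top$. These matrices are independent and uniformly distributed. For $\xi\in\Theta$ write $\xi^Q_j=Q_j^\top\operatorname{diag}(\xi_j)Q_j$, and let $\Delta=\theta^Q$. Then
$$
F=\alpha V^\top M(\Delta)U,\qquad M(\Delta)=(I+\Delta_L)\cdots(I+\Delta_1).
$$

Negating a row of $Q_j$ does not affect $\xi^Q_j$, so we may take $Q_j\in SO(m)$. We may also write $(U,V)=(OU_0,OV_0)$, where $U_0,V_0$ are independent uniform frames and $O$ is an independent Haar element of $SO(m)$. After conditioning on $U_0,V_0$, the randomness is
$$
Z=(O,Q_1,\dots,Q_L)\in SO(m)^{L+1}.
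$$
Distances between such tuples are measured in the Euclidean norm of all their entries. The matrix $\Xi=V^\top U$ does not depend on $Z$.

Define
$$
R=(F-W^*)/\alpha=R(0)+V^\top(M-I)U,\qquad G=VR\Sigma U^\top .
$$
Give $\Theta$ the inner product $(\theta,\xi)=\mu^{-1}\sum_{j,a}\theta_{ja}\xi_{ja}$, with norm $|\cdot|$. Since $\eta=\mu/\alpha^2$, the iteration is
$$
\theta(t+1)=\theta(t)-g(t),\qquad (g,\xi)=\langle G,\ \mathrm dM(\Delta)[\xi^Q]\rangle\quad\text{for all }\xi\in\Theta. \tag{3}
$$

**Blocks of layers.** For $0\le k\le\lceil\log_2L\rceil$, the *blocks of level $k$* are the sets
$$
\{j:(i-1)L/2^k<j\le iL/2^k\},\qquad i\in[2^k].
$$
They form a binary tree. A block of level $k$ has at most $2L/2^k$ elements, and a block of the last level has at most one. Set
$$
k_0=\lceil\log_2(1/r)\rceil,\qquad w_k=\min(1,m^32^{-k/2}),\qquad h=\sum_kw_k\le C\log m\le T .
$$
For a family of matrices $E=(E_B)$ indexed by blocks, define
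$$
N_p(E)=\max_k\ \frac1{w_k}\Big(\sum_{B\text{ of level }k}\|E_B\|_{S_p}^2\Big)^{1/2}.
$$
A sequence $(\Delta_j)$ is identified with the family $\Delta_B=\sum_{j\in B}\Delta_j$. This is a dyadic decomposition of Rademacher–Menshov type, with weights that make $h$ bounded independently of the depth.

**Lemma 4.3.** *Let $\Delta,\xi,\zeta$ be any sequences of $m\times m$ matrices with $N_\infty(\Delta)\le r$. Every product of consecutive factors $I+\Delta_j$ has norm at most 2. Moreover,*
$$
\|M-I\|\le2r,\qquad \|M-I-\Delta_{[L]}\|\le4hr^2,
$$
$$
\|\mathrm dM[\xi]-\xi_{[L]}\|_F\le8hrN_2(\xi),\qquad \|\mathrm d^2M[\xi,\zeta]\|_{S_1}\le16hN_2(\xi)N_2(\zeta).
$$

**The kernel at initialization.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times m}$ onto the traceless symmetric matrices. Let $\mathcal P_j$ be the orthogonal projection onto $\{\xi_j^Q:\xi\in\Theta\}$. Put
$$
\mathcal K_B=\mu\sum_{j\in B}\mathcal P_j,\qquad J\xi=V^\top\xi^Q_{[L]}U .
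$$

**Lemma 4.4.** *With probability at least $1-\delta/4$ over $U_0,V_0$, we have $\|R(0)\|\le r^2$ and, for all $H\in\mathbb R^{d\times d}$ and $p\in\{2,\infty\}$,*
$$
\|V^\top\Pi(VHU^\top)U-H/2\|_{S_p}\le r\|H\|_{S_p}. \tag{4}
$$
*With probability at least $1-\delta/4$ over $Z$,*
$$
\big\|\mathcal K_B-\tfrac{|B|}L\Pi\big\|\le r\quad\text{for all blocks of level at most }k_0. \tag{5}
$$
*On these events $\|JJ^*-\frac12\mathrm{Id}\|\le2r$, and $N_2(\xi^Q)\le2|\xi|$ for all $\xi\in\Theta$. If $\xi$ is supported on one block of level at least $k_0$, then $\|\xi^Q_{[L]}\|_F\le2\sqrt r\,|\xi|$.*

Fix such $U_0,V_0$. All probabilities from now on refer to $Z$.

**The induction.** Define
$$
S(t)=\sum_{s<t}R(s)\Sigma,\qquad Y_B(t)=\Delta_B(t)+\tfrac{|B|}L\,\Pi\big(VS(t)U^\top\big).
$$
Thus $Y_B$ is the deviation of a block from the motion predicted by the expected initial kernel. We track three properties:

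- $\mathcal A(t)$: $N_\infty(\Delta(t))\le r/2$.
- $\mathcal B(t)$: $\max_{j,a}|\theta_{ja}(t)|\le r/\sqrt L$.
- $\mathcal C(t)$: $\|Y_{[L]}(t)\|\le T^4r^{3/2}$.

Let $\mathcal G_t$ be the event that (5) holds and that all three properties hold at times $0,\dots,t$. They are trivial at time 0.

**Claim 4.5.** *Assume (5) and $N_\infty(\Delta(t))\le r$. Then $|g(t)|\le C\|R(t)\|_F$. If also $N_\infty(\Delta(t+1))\le r$, then $\|R(t+1)\|_F\le(1-\frac1{4\kappa})\|R(t)\|_F$.*

**Claim 4.6.** *Let $t<T$, and let $Z,Z'\in\mathcal G_t$ be at distance $z$. Use primes for quantities belonging to $Z'$. For all $s\le t$ and $\xi\in\Theta$,*
$$
\|G(s)-G'(s)\|_F\le CTrz,
$$
$$
\big|(g(s)-g'(s),\xi)-\langle G(s)-G'(s),\xi^Q_{[L]}\rangle\big|\le CT^2r^2z\,|\xi| .
$$

**Claim 4.7.** *If $t<T$ and $\Pr[\mathcal G_t]\ge3/4$, then $\Pr[\mathcal G_t\setminus\mathcal G_{t+1}]\le3m^7e^{-T}$.*

The two lemmas and three claims are proved in Appendix A.

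*Proof of Theorem 4.1.* We have $3Tm^7e^{-T}\le\delta/4$, so Lemma 4.4 and Claim 4.7 give $\Pr[\mathcal G_T]\ge1-\delta/2$. On $\mathcal G_T$, Claim 4.5 gives the stated rate up to time $T$. In particular,
$$
\|R(T)\|_F\le\sqrt m\,e^{-T/(4\kappa)}\le m^{-2}.
$$

Suppose that $N_\infty(\Delta(s))\le r$ for all $s\le t$, where $t\ge T$. Using $N_\infty\le N_2$, Lemma 4.4 and Claim 4.5,
$$
N_\infty(\Delta(t+1))\le r/2+2\sum_{s=T}^t|g(s)|\le r/2+C\kappa m^{-2}\le r .
$$
Hence this bound and the rate hold for all time. The steps are summable, so the gains converge. The last level of the tree gives $|\theta_{ja}|\le r$.

Finally, perturb each gain by at most $\varepsilon$ and expand the product. A term with $i$ perturbations has norm at most $2^{i+1}\varepsilon^i$ by Lemma 4.3. So $M$ changes by at most $2((1+2\varepsilon)^L-1)\le8L\varepsilon$. ∎

## 5 The Precision Curse of Gaussian Frozen Weights

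Now let each $W_j$ have i.i.d. centered Gaussian entries, with any positive variance that may depend on $j$. A *$b$-bit format* is any set $\mathbb F$ of at most $2^b$ real numbers, fixed before the weights are drawn. The gains may be chosen from $\mathbb F$ with full knowledge of the weights and the target, and their means are unrestricted.

**Theorem 5.1.** *Let $d\ge C$, $m\ge d$ and $1\le b\le cd^3/m^2$. For every depth $L\ge1$ and every $b$-bit format $\mathbb F$, the following hold.*

*(i) With probability at least $1-e^{-cLd^3/m}$, every choice of gains in $\mathbb F$ satisfies*
$$
\sigma_{\lceil d/2\rceil}(F)\le Ce^{-cLd/m}\,\|F\|_F/\sqrt d .
$$

*(ii) Let $W^*$ be an independent Haar orthogonal $d\times d$ matrix. With probability at least $1-e^{-cd^2}$, every choice of gains in $\mathbb F$ satisfies $\|F-W^*\|_F^2\ge\frac18\|W^*\|_F^2$.*

With logarithmic precision, Gaussian networks therefore need width $d^{3/2}$ up to logarithms, while orthogonal networks need only $\tilde O(d)$. At width $\tilde O(d)$, Gaussian networks need $d/\mathrm{polylog}(d)$ bits per gain.

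The theorem also constrains networks with hidden ReLUs and arbitrary real shifts. At almost every input, the input-output Jacobian of such a network has the form (1) with gains in $\mathbb F\cup\{0\}$. Both conclusions hold for all these Jacobians simultaneously, at the cost of one bit.

### 5.1 Proof of Theorem 5.1

A small norm is no obstacle here, because the gains can rescale the product. We use a scale-invariant quantity instead.

Let $k=\lfloor d/4\rfloor$. For a matrix $A$ with $2k$ linearly independent columns, let $\rho_1,\dots,\rho_{2k}>0$ be the diagonal of the triangular factor in its QR factorization. Let $A_1$ consist of its first $k$ columns. Define
$$
\phi(A)=\frac{\rho_{k+1}\cdots\rho_{2k}}{\rho_1\cdots\rho_k}=\frac{\det(A^\top A)^{1/2}}{\det(A_1^\top A_1)} .
$$
Put $\phi(A)=0$ if the columns are dependent. Diagonals of triangular matrices multiply. Hence, if $Q$ is the orthonormal factor of $A$, then for every matrix $D$
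$$
\phi(DA)=\phi(DQ)\,\phi(A). \tag{6}
$$

**Lemma 5.2.** *Let $A$ be a $q\times2k$ matrix of i.i.d. centered Gaussians, where $q\ge2k$. For every fixed $q\times q$ matrix $\Gamma$,*
$$
\mathbb E\,\phi(\Gamma A)^{k/2}\le e^{-k^3/(8q)} .
$$

*Proof.* The two QR factors of $A$ are independent. By (6), the expectation equals $\mathbb E\phi(\Gamma Q)^{k/2}\cdot\mathbb E\phi(A)^{k/2}$.

For a positive definite $2k\times2k$ matrix $\Lambda$ and a uniform $2k\times k$ orthonormal frame $P$,
$$
\mathbb E\det(P^\top\Lambda P)^{-k}=\det(\Lambda)^{-k/2}.
$$
This is the normalization of the matrix angular central Gaussian density (Chikuse, 1990). It says that $\mathbb E\phi(D\Omega)^k=1$ for a fixed $D$ of rank $2k$ and a Haar orthogonal $\Omega$ of size $2k$. For $D$ of smaller rank the expectation is zero. Since $Q$ and $Q\Omega$ have the same law, Jensen's inequality gives $\mathbb E\phi(\Gamma Q)^{k/2}\le1$.

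For the second factor we may assume unit variance. The $\rho_i^2$ are then independent chi-squared variables with $q-i+1$ degrees of freedom. Write $a_i=(q-i+1)/2$ and $u=k/4$, and let $\psi$ be the logarithm of the gamma function. Pairing $\rho_i$ with $\rho_{i+k}$ gives
$$
\log\mathbb E\phi(A)^{k/2}=-\sum_{i=1}^k\big[\psi(a_i)-2\psi(a_i-u)+\psi(a_i-2u)\big].
$$
On $(0,q/2]$ we have $\psi''(x)\ge1/x\ge2/q$. So each bracket is at least $2u^2/q=k^2/(8q)$. ∎

*Proof of Theorem 5.1.* Fix the gains and a set $\mathcal I$ of $2k$ column indices. Apply (6) and Lemma 5.2 successively to $\Gamma_1W_0,\dots,\Gamma_LW_{L-1}$ and $W_L$. This is allowed because a Gaussian matrix times an independent orthonormal frame is Gaussian. The submatrix $F_{\mathcal I}$ therefore satisfies
$$
\mathbb E\,\phi(F_{\mathcal I})^{k/2}\le e^{-Lk^3/(8m)}.
$$
By Markov's inequality, $\phi(F_{\mathcal I})\le e^{-Lk^2/(8m)}$ except with probability $e^{-Lk^3/(16m)}$. There are at most $2^{bmL+d}$ choices of gains and columns. Since $bmL+d\le2cLd^3/m$, for small $c$ the bound holds for all of them with the probability in (i).

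On this event,
$$
\det(F_{\mathcal I}^\top F_{\mathcal I})\le e^{-Lk^2/(4m)}(\sigma_1\cdots\sigma_k)^4,
$$
where $\sigma_i=\sigma_i(F)$. The sum of these principal minors over $\mathcal I$ is at least $(\sigma_1\cdots\sigma_{2k})^2$. Hence
$$
\sigma_{2k}^{2k}\le2^de^{-Lk^2/(4m)}(\sigma_1\cdots\sigma_k)^2\le2^de^{-Lk^2/(4m)}\big(\|F\|_F^2/k\big)^k .
$$
Taking roots gives $\sigma_{2k}\le Ce^{-Lk/(8m)}\|F\|_F/\sqrt d$, which proves (i).

For (ii), choose a universal $C_1$ such that this last factor $Ce^{-Lk/(8m)}$ is at most $1/4$ whenever $L\ge C_1m/d$. Consider such an $L$, for which (i) fails with probability at most $e^{-cd^2}$. If $\|F\|_F\ge2\sqrt d$, then $\|F-W^*\|_F^2\ge d$. Otherwise at least $d/2$ singular values of $F$ are at most $1/2$. Mirsky's inequality then gives
$$
\|F-W^*\|_F^2\ge\sum_i(\sigma_i-1)^2\ge d/8 .
$$

If $L<C_1m/d$, there are at most $2^{bmL}\le2^{cC_1d^2}$ possible matrices $F$. For each of them, $\|F-W^*\|_F^2<d/8$ requires $F\ne0$ and $\langle F/\|F\|_F,W^*\rangle\ge\sqrt{7d/8}$. A unit linear functional of $W^*$ is centered and subgaussian with variance proxy $C/d$. So this has probability at most $e^{-c'd^2}$ for a universal $c'$. A union bound finishes the proof when $c$ is small enough. ∎

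## 6 Conclusion

With orthogonal frozen weights, gradient descent on the gains alone learns a linear map at nearly minimal width and parameter count. With Gaussian frozen weights, the gains cannot even represent a typical orthogonal map at that width without nearly $d$ bits of precision. The choice of frozen weights thus determines whether depth can substitute for width.

Our convergence theorem assumes frozen statistics and a fixed mean gain in each layer. For ReLU targets it gives a layer-by-layer construction, and we do not analyze end-to-end training. We also do not know whether the exponent $3/2$ for Gaussian weights is attained.

## A Proofs for Section 4

Unless stated otherwise, matrix errors written $O(\cdot)$ are in Frobenius norm, and errors in $\Theta$ are in $|\cdot|$.

### A.1 Proof of Lemma 4.3

Let $I+E_B$ be the ordered product of the factors in block $B$. If $B$ has earlier child $B^-$ and later child $B^+$, then $E_B=E_{B^+}+E_{B^-}+E_{B^+}E_{B^-}$. Iterating gives
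$$
E=\Delta+\beta(E,E),\qquad \beta(E,E')_B=\sum_{A}E_{A^+}E'_{A^-}, \tag{7}
$$
where $A$ ranges over the non-leaf nodes of the subtree rooted at $B$.

Suppose $1/s=1/p+1/q$. Hölder's inequality for Schatten norms, followed by Cauchy–Schwarz within each level, gives
$$
\sum_{B\text{ of level }k}\|\beta(E,E')_B\|_{S_s}\le\sum_{k'>k}w_{k'}^2N_p(E)N_q(E')\le w_kh\,N_p(E)N_q(E').
$$
Thus $N_s(\beta(E,E'))\le hN_p(E)N_q(E')$.

In particular, $N_\infty(E)\le r+hN_\infty(E)^2$. Since $hr\le1/8$, this excludes the value $N_\infty(E)=2r$. Scaling $\Delta$ continuously from zero shows that $N_\infty(E)\le2r$. Evaluating at the root gives the two bounds on $M$. Any interval of layers is a disjoint union of at most two blocks per level, so its product has norm at most $\prod_k(1+2rw_k)^2\le e^{4hr}\le2$.

Differentiating (7) in direction $\xi$ gives
$$
\dot E=\xi+\beta(\dot E,E)+\beta(E,\dot E).
$$
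Hence $N_2(\dot E-\xi)\le4hrN_2(\dot E)$. It follows that $N_2(\dot E)\le2N_2(\xi)$ and $N_2(\dot E-\xi)\le8hrN_2(\xi)$. A second differentiation, in direction $\zeta$, gives
$$
N_1(\ddot E)\le8hN_2(\xi)N_2(\zeta)+4hrN_1(\ddot E).
$$
Absorb the last term and evaluate at the root. ∎

### A.2 Proof of Lemma 4.4

For fixed unit $x,y\in\mathbb R^d$, the variable $y^\top\Xi x$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^m$. A union bound over $1/4$-nets gives
$$
\|\Xi\|\le C\sqrt{(d+T)/m}\le r^2/2
$$
except with probability $e^{-T}$. Since $R(0)=\Xi-W^*/\alpha$, we get $\|R(0)\|\le r^2$. Inequality (4) follows from the identity
$$
V^\top\Pi(VHU^\top)U=\tfrac12H+\tfrac12\Xi H^\top\Xi-\tfrac1m\langle H,\Xi\rangle\,\Xi .
$$

The traceless symmetric matrices form an irreducible representation of $SO(m)$ of dimension $(m-1)(m+2)/2$. The projection $\mathcal P_j$ has rank $m-1$, so $\mathbb E\mathcal P_j=\frac2{m+2}\Pi$ and $\mathbb E\mathcal K_B=\frac{|B|}L\Pi$.

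The independent summands $\mu(\mathcal P_j-\mathbb E\mathcal P_j)$ have norm at most $\mu$. The sum of their second moments also has norm at most $\mu$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that (5) fails for one block by
$$
2m^2e^{-r^2/(3\mu)}\le2m^2e^{-T^2/3}.
$$
There are at most $4/r$ blocks to consider, which proves (5).

The adjoint of the map $\xi\mapsto\xi^Q_B$ sends $H$ to the element $\xi\in\Theta$ given by
$$
\xi_j^Q=\mu\mathcal P_jH\quad(j\in B),\qquad \xi_j=0\quad(j\notin B). \tag{8}
$$
The map composed with its adjoint is $\mathcal K_B$. Therefore $JJ^*H=V^\top\mathcal K_{[L]}(VHU^\top)U$, and (4) and (5) give the bound on $JJ^*$.

It also follows that $\|\xi_B^Q\|_F^2\le\|\mathcal K_B\|\,|\xi\mathbf 1_B|^2$, where $\xi\mathbf 1_B$ is the restriction of $\xi$ to $B$. The operators $\mathcal K_B$ increase with $B$. So $\|\mathcal K_B\|\le1+r$ always, and $\|\mathcal K_B\|\le3r$ at levels $k\ge k_0$. When $w_k<1$, we have $\|\mathcal K_B\|\le\mu|B|\le2m2^{-k}\le w_k^2$. These bounds give the remaining assertions. ∎

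### A.3 Proof of Claim 4.5

By (3) and Lemmas 4.3 and 4.4,
$$
g=J^*(R\Sigma)+O(hr\|R\|_F).
$$
This proves the first assertion. The set $\{N_\infty\le r\}$ is convex, so we may integrate $\mathrm dM$ along the step. This gives
$$
R(t+1)=R(t)-Jg(t)+O(hr|g(t)|)=R(t)(I-\Sigma/2)+O(hr\|R(t)\|_F).
$$
Now $\|I-\Sigma/2\|\le1-1/(2\kappa)$ and $Chr\le1/(4\kappa)$. ∎

### A.4 Proof of Claim 4.6

Fix $s\le t$, suppress it from the notation, and let $a=|\theta-\theta'|$. Write
$$
\Delta-\Delta'=(\theta-\theta')^Q+\zeta,\qquad \zeta=(\theta')^Q-(\theta')^{Q'}.
$$
By Cauchy–Schwarz,
$$
\|\zeta_B\|_F\le2\max_{j,i}|\theta'_{ji}|\,\sqrt{|B|}\,\Big(\sum_{j\in B}\|Q_j-Q_j'\|_F^2\Big)^{1/2}. \tag{9}
$$
Property $\mathcal B(s)$ gives $N_2(\zeta)\le3rz$. Hence $N_2(\Delta-\Delta')\le2a+3rz$.

Lemma 4.3, applied along the segment from $\Delta'$ to $\Delta$, gives
$$
M-M'=(\theta-\theta')^Q_{[L]}+O(hra+rz).
$$
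We have $\|M'-I\|\le2r$ and $\|G'\|\le\|R'\|\le3r$. Also $\|U-U'\|_F$ and $\|V-V'\|_F$ are at most $z$, and $R(0)=R'(0)$. Consequently,
$$
\begin{aligned}
R-R'&=J(\theta-\theta')+O(hra+rz),\\
G-G'&=V\big[J(\theta-\theta')\big]\Sigma U^\top+O(hra+rz).
\end{aligned} \tag{10}
$$
In particular, $\|G-G'\|_F\le C(a+rz)$.

Next, (3) gives
$$
\begin{aligned}
(g-g',\xi)={}&\langle G-G',\mathrm dM(\Delta)[\xi^Q]\rangle\\
&+\langle G',(\mathrm dM(\Delta)-\mathrm dM(\Delta'))[\xi^Q]\rangle\\
&+\langle G',\mathrm dM(\Delta')[\xi^Q-\xi^{Q'}]\rangle .
\end{aligned}
$$
In the first term, replacing $\mathrm dM(\Delta)[\xi^Q]$ by $\xi^Q_{[L]}$ costs at most $Chr(a+rz)|\xi|$. The second term obeys the same bound, by $\|G'\|\le3r$ and the nuclear norm estimate on $\mathrm d^2M$. Partial products have norm at most 2, so the third term is at most
$$
12r\sum_j\|\xi_j^Q-\xi_j^{Q'}\|_{S_1}\le24r\sum_j\|\xi_j\|\,\|Q_j-Q_j'\|_F\le24r\sqrt\mu\,z|\xi| .
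$$
Since $\sqrt\mu\le r$, we conclude that
$$
(g-g',\xi)=\langle G-G',\xi^Q_{[L]}\rangle+O\big(hr(a+rz)|\xi|\big). \tag{11}
$$

Together, (10) and (11) give
$$
g-g'=\mathcal H(\theta-\theta')+O(hra+rz),\qquad \mathcal H\xi=J^*\big((J\xi)\Sigma\big).
$$
The operator $\mathcal H$ is positive semidefinite with norm at most 1, so $\|\mathrm{Id}-\mathcal H\|\le1$. Therefore
$$
a(s+1)\le(1+Chr)\,a(s)+Crz,\qquad a(0)=0 .
$$
As $Thr\le1$, this yields $a(s)\le CTrz$. Substituting into (10) and (11) proves the claim. ∎

### A.5 Proof of Claim 4.7

**Concentration.** We use the following theorem of Huang & Tropp (2021). Let $f$ be a smooth function from a compact connected Riemannian manifold to the symmetric $q\times q$ matrices, and suppose the Ricci curvature is at least $\rho>0$. If $\|\sum_i(\partial_if)^2\|\le v$ everywhere, with derivatives taken in an orthonormal frame, then under the uniform measure
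$$
\Pr[\|f-\mathbb Ef\|\ge x]\le2q\,e^{-c\rho x^2/v}.
$$
For $SO(m)^{L+1}$ we may take $\rho=(m-2)/4$. Smoothing by convolution on the group extends the bound to Lipschitz $f$ that satisfy the derivative condition almost everywhere.

Suppose also that $q\le m$ and that $\mathbb E[f\mathbf 1_{\mathcal G}]=0$ for some event with $\Pr[\mathcal G]\ge1/2$. Then $\|\mathbb Ef\|\le2\,\mathbb E\|f-\mathbb Ef\|$. Since $T\ge\log(2m)$, it follows that
$$
\Pr\big[\|f\|>C\sqrt{Tv/m}\big]\le e^{-T}. \tag{12}
$$

To find $v$, it suffices to bound the squared Hilbert–Schmidt norm of the derivative of $Z\mapsto f(Z)u$ for every unit $u$. This derivative has rank at most $q$. Thus $v=q\lambda^2$ is valid whenever $f$ is $\lambda$-Lipschitz in Frobenius norm.

Our functions will be Lipschitz only on a subset. We extend them with the same constant by Kirszbraun's theorem before applying (12).

**Symmetries.** For $\Omega\in SO(m)$, the map
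$$
Z\mapsto(\Omega O,Q_1\Omega^\top,\dots,Q_L\Omega^\top)
$$
preserves the measure, the trajectory $\theta$ and the event $\mathcal G_t$. It conjugates $\Delta_B$ and $Y_B$ by $\Omega$. These matrices are symmetric and traceless, so they have mean zero on every invariant event.

An even permutation of the rows of $Q_j$ also preserves the measure and $\mathcal G_t$, and it permutes the entries of $\theta_j$. These entries sum to zero, so each has mean zero on $\mathcal G_t$.

In the four steps below, $\theta$, $\Delta$ and $Y$ are evaluated at time $t+1$ unless another time is shown.

**Step 1: individual gains.** Let $B$ have level at least $k_0$, and let $\xi$ be supported on $B$. Claim 4.6 and Lemma 4.4 give
$$
|(g(s)-g'(s),\xi)|\le CTr^{3/2}z|\xi| .
$$
Sum over $s\le t$. On $\mathcal G_t$, the restriction of $\theta$ to $B$ is then $\sqrt\mu\,\lambda$-Lipschitz in the Euclidean norm, where $\lambda=CT^2r^{3/2}$.

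If $L\le m^6$, apply (12) to each coordinate with $v=\mu\lambda^2$. Outside an event of probability $m^7e^{-T}$, we obtain on $\mathcal G_t$
$$
\max_{j,a}|\theta_{ja}|\le\omega/\sqrt L,\qquad \omega=CT^{5/2}r^{3/2}. \tag{13}
$$

For every $L$, equation (3) and Lemma 4.3 give $\|g_j(s)\|\le4\mu\|G(s)\|_F\le12\mu r\sqrt d$. Hence, deterministically on $\mathcal G_t$,
$$
\|\theta_j\|\le m^{3/2}/L. \tag{14}
$$
This implies (13) when $L>m^6$. Since $\omega\le r$, (13) implies $\mathcal B(t+1)$.

Let $\mathcal G'$ be the part of $\mathcal G_t$ where (13) holds. It is invariant under the rotations above and has probability at least $1/2$.

**Step 2: short blocks.** If $2^k>m^6$, then (14) gives
$$
\Big(\sum_{B\text{ of level }k}\|\Delta_B\|^2\Big)^{1/2}\le2m^{3/2}2^{-k/2}\le rw_k/2 .
$$

Now let $B$ have level $k\ge k_0$ with $2^k\le m^6$. Extend the restriction of $\theta$ to $B$ from $\mathcal G'$ to all $Z$, and clip its coordinates to $[-\omega/\sqrt L,\omega/\sqrt L]$. The result $\hat\theta$ is $\sqrt\mu\,\lambda$-Lipschitz. The function
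$$
f(Z)=\sum_{j\in B}Q_j^\top\operatorname{diag}(\hat\theta_j)Q_j
$$
equals $\Delta_B$ on $\mathcal G'$.

Fix a unit vector $u$, and let $q_{ja}$ be the rows of $Q_j$. The derivative of $f(Z)u$ has two parts.

- The first passes through $\hat\theta$ and then through the linear map $\xi\mapsto\sum_{j\in B,a}\xi_{ja}(q_{ja}^\top u)q_{ja}$. That map has squared Hilbert–Schmidt norm $\sum_{j\in B,a}(q_{ja}^\top u)^2=|B|$.
- The second differentiates the explicit factors $Q_j$. For each $j\in B$, it has rank at most $m$ and operator norm at most $2\omega/\sqrt L$.

We may therefore take
$$
v=2|B|\big(\mu\lambda^2+4m\omega^2/L\big)\le Cm\omega^2|B|/L .
$$
By (12), $\|\Delta_B\|\le C\sqrt T\,\omega\sqrt{|B|/L}$ on $\mathcal G'$, outside an event of probability $e^{-T}$. Summing squares over the level gives
$$
\Big(\sum_{B\text{ of level }k}\|\Delta_B\|^2\Big)^{1/2}\le CT^3r^{3/2}\le r/2 .
$$

**Step 3: deviations of long blocks.** Let $B$ have level $k<k_0$, and let $Z,Z'\in\mathcal G'$. Fix $H$ with $\|H\|_F=1$, and define $\xi$ by (8). Then $|\xi|\le2$ and $\xi^Q_{[L]}=\mathcal K_BH$. With $\zeta$ as in (9), at time $t+1$,
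$$
\langle H,Y_B-Y_B'\rangle=\langle H,\zeta_B\rangle-\sum_{s\le t}\Big[(g(s)-g'(s),\xi)-\big\langle G(s)-G'(s),\tfrac{|B|}L\Pi H\big\rangle\Big].
$$
Each bracket is $O(T^2r^2z)$, by Claim 4.6 and (5). Using (9) and (13), we see that $Y_B$ is Lipschitz on $\mathcal G'$ with constant
$$
2\omega\sqrt{|B|/L}+CT^3r^2 .
$$
Apply (12) with $v$ equal to $m$ times the square of this constant. Each such level has fewer than $1/r$ blocks. Outside an event of probability $e^{-T}$ per block,
$$
\Big(\sum_{B\text{ of level }k}\|Y_B\|^2\Big)^{1/2}\le C\sqrt T\big(\omega+T^3r^{3/2}\big)\le T^4r^{3/2}. \tag{15}
$$
The case $k=0$ is $\mathcal C(t+1)$.

**Step 4: the predicted motion.** In this step errors are in spectral norm. For $s\le t$ we have $\|S(s)\|\le3Tr$. Lemma 4.3, property $\mathcal C(s)$ and (4) give
$$
R(s)=R(0)+V^\top\Delta_{[L]}(s)U+O(hr^2)=-\tfrac12S(s)+O(T^4r^{3/2}).
$$
Hence
$$
S(s+1)=S(s)(I-\Sigma/2)+O(T^4r^{3/2}).
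$$
Since $S(0)=0$ and $\|I-\Sigma/2\|\le1-1/(2\kappa)$, we get $\|S(t+1)\|\le C\kappa T^4r^{3/2}$. Combine this with (15) and the inequality $\|\Pi H\|\le2\|H\|$. For $k<k_0$,
$$
\Big(\sum_{B\text{ of level }k}\|\Delta_B\|^2\Big)^{1/2}\le CT^5r^{3/2}=Cr/T\le r/2 .
$$
Together with Step 2, this proves $\mathcal A(t+1)$.

We applied (12) to at most $m^7$ coordinates and $2m^6$ blocks. The total failure probability is at most $3m^7e^{-T}$. ∎
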